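\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\BZ{\operatorname{Bz}}
\def\PGI{\operatorname{PGI}}
\def\Shift{\operatorname{S}}
\def\J{\operatorname{Jo}}
\def\DP{\operatorname{DP}}
\def\SDP{\operatorname{SDP}}
\def\inn{\operatorname{in}}
\def\out{\operatorname{out}}
\def\cost{\operatorname{cost}}
\def\E{\mathbb{E}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\R{\mathcal{R}}

\begin{document}

\title[Dominance in almost all complete simple games]{The Public Good index satisfies dominance in almost all complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holler's Public Good index can assign less power to a player than to another player whom she dominates. Freixas and Kurz measured the cost of removing this defect by mixing in the Banzhaf index, and showed that in the worst case the cost tends to its maximum.

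We prove that in a typical complete simple game the cost is zero. For large $n$, in all but a doubly exponentially small proportion of the complete simple games with $n$ players, the Public Good, the Deegan-Packel, and the Shift Deegan-Packel index rank the players strictly by desirability. The Shift index is different. For $n\equiv 1,2\pmod 4$ it gives this ranking in asymptotically half of the games, and exactly the opposite ranking in the other half.

These results follow from a structure theorem. Almost every complete simple game agrees, outside a proportion $\exp(-n^{1/8})$ of the coalitions, with a weighted majority rule with weights $1,\dots,n$ in which the coalitions of one central weight are decided freely.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Suppose that a committee takes yes-no decisions by a fixed rule and that we want to compare the power of two members. If player $i$ can replace player $j$ in every winning coalition without making it lose, then $i$ dominates $j$ in the sense of Isbell \cite{Isbell}. The dominance postulate asks a power index to give $i$ at least as much as $j$. Its restriction to weighted games is known as local monotonicity. The games in which the postulate prescribes a full ranking of the players are the complete simple games.

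The Banzhaf \cite{Banzhaf} and the Johnston index \cite{Johnston} satisfy the postulate, see e.g.\ \cite{FMP}. The Public Good \cite{Holler}, the Deegan-Packel \cite{DP}, the Shift \cite{AF}, and the Shift Deegan-Packel index \cite{AFM} count only minimal or shift-minimal winning coalitions, and they all violate it. Felsenthal and Machover \cite{FM} reject an index for this reason. Holler and Napel \cite{HN} read a violation as information about the voting rule, and Kurz \cite{Kurz} asks what this information is.

Two remedies have been studied. One is to look for classes of games on which the Public Good index behaves well, see \cite{HN,HOS} and the uniform and flat games of Freixas and Kurz \cite{FK}. The other, also from \cite{FK}, is to pass to a convex combination with an index that satisfies the postulate. The multiplier which that index must receive is called the cost of local monotonicity. For the raw Banzhaf and Public Good indices on weighted games with $n$ players it is at least $\frac{n-3}{n-1}$ \cite{FK}, so that hardly anything of the Public Good index survives.

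Neither approach tells us whether violations are the rule or the exception. We settle this for complete simple games with a large number $n$ of players. In all but a proportion $\exp(-2^{n/2})$ of these games, the Public Good, the Deegan-Packel, and the Shift Deegan-Packel index give exactly the desirability ranking. So their cost is zero. For $n\equiv 1,2\pmod 4$ the Shift index gives this ranking in asymptotically half of the games and reverses it completely in the other half. Even in the second half, a multiplier of about $3/(2n^3)$ for the raw Banzhaf index restores dominance.

To prove this we determine what a typical complete simple game looks like. Number the players from the weakest to the strongest and give player $i$ the weight $i$. We show that for almost every game there is an integer $m$, nearest to half of the total weight, such that nearly all coalitions of weight above $m$ win, nearly all coalitions of weight below $m$ lose, and the coalitions of weight $m$ behave like coin tosses with respect to linear statistics.

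For arbitrary simple games, i.e., monotone Boolean functions, the logarithmic count is due to Kleitman \cite{Kleitman} and the typical structure to Korshunov \cite{Korshunov}. Complete simple games are the up-sets of a less symmetric lattice $M(n)$, see \cite{KS}. Stanley \cite{Stanley} proved that its width is the size $W$ of a middle rank, and Proctor \cite{Proctor} gave a proof by linear algebra. Dilworth's theorem then places the binary logarithm of the number of games between $W$ and $O(W\log n)$, cf.\ \cite{PS}. Exact counts for special parameters are given in \cite{KT}. For the closely related lattice of partitions in a square, Flower and Mycroft \cite{FlM} describe how a supersaturation conjecture would give a bound linear in the width.

Our question needs much more than an asymptotic formula for this logarithm. We will see that there are $2^{W(1-O(n^{-3}))}$ games in which the Public Good index reverses the order of nearly all players. Hence we have to count with relative error $o(n^{-3})$ in the exponent. We reach an error smaller than every power of $n$.

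The proof combines a flow on the Hasse diagram of $M(n)$ with an entropy estimate. Evenly spread flows were used to count antichains in products of chains by Falgas-Ravry, R\"aty, and Tomon \cite{FRT}, and more recently in \cite{Grid1,Grid2}; the last paper also describes typical down-sets by means of a deficit. We have no product structure, and construct the flow from Proctor's operator instead. Entropy was brought to Dedekind's problem by Pippenger \cite{Pippenger} and Kahn \cite{Kahn02}. The idea of bounding the error term of an entropy estimate by its own deficit goes back to Kahn \cite{Kahn01}.

Section~\ref{sec_notation} fixes the notation. We construct the flow in Section~\ref{sec_flow} and prove the entropy estimate in Section~\ref{sec_entropy}. The structure theorem is Theorem~\ref{thm_structure} in Section~\ref{sec_structure}. The results on power indices are Theorem~\ref{thm_indices} and its corollaries in Section~\ref{sec_indices}. Section~\ref{sec_conclusion} lists what remains open.

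\section{Notation, games and indices}
\label{sec_notation}

\noindent
Let $N=\{1,\dots,n\}$ be the set of players. Its subsets are called \emph{coalitions}. We denote them by $R,S$ or, when we think of them as elements of a lattice, by $x,y,z$.

\begin{definition}
A \emph{simple game} is a map $v:2^N\to\{0,1\}$ that is monotone with respect to inclusion and has $v(\emptyset)=0$, $v(N)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. Player $i$ \emph{dominates} player $j$, written $i\sqsupset j$, if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. Two players who dominate each other are \emph{equivalent}. The game is \emph{complete} if any two players are comparable.
\end{definition}

A game is \emph{proper} if no two complementary coalitions both win, and \emph{strong} if no two complementary coalitions both lose. A winning coalition is \emph{minimal} if all its proper subsets lose. It is \emph{shift-minimal} if in addition it loses whenever a member is replaced by a strictly dominated non-member. Let $\mathcal{M}_i$ and $\mathcal{S}_i$ be the sets of minimal and of shift-minimal winning coalitions containing $i$.

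\begin{definition}
The raw \emph{Public Good}, \emph{Deegan-Packel}, \emph{Shift}, and \emph{Shift Deegan-Packel} indices are
$$
\PGI_i=|\mathcal{M}_i|,\qquad \DP_i=\sum_{S\in\mathcal{M}_i}\frac1{|S|},\qquad \Shift_i=|\mathcal{S}_i|,\qquad \SDP_i=\sum_{S\in\mathcal{S}_i}\frac1{|S|}.
$$
The raw \emph{Banzhaf} index is $\BZ_i=\sum_{S\ni i}\big(v(S)-v(S\setminus\{i\})\big)$. The raw \emph{Johnston} index $\J_i$ arises by dividing each non-zero summand by the number of members whose removal makes $S$ lose.
\end{definition}

Normalization does not affect rankings. For the cost we use raw indices, as in \cite{FK}.

\begin{definition}
An index $P$ satisfies \emph{dominance} in $v$ if $i\sqsupset j$ implies $P_i(v)\ge P_j(v)$. If $P^1$ satisfies dominance in $v$, then $\cost_{P^1,P^2}(v)$ is the least $\alpha\in[0,1]$ such that $\alpha P^1+(1-\alpha)P^2$ satisfies dominance in $v$.
\end{definition}

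The cost of local monotonicity of \cite{FK} is the maximum of this quantity over a class of weighted games.

Let $\mathfrak{C}_n$ be the set of complete simple games with $n\sqsupset n-1\sqsupset\dots\sqsupset 1$. Note that player $n$ is the strongest. The set $\mathfrak{C}_n$ contains exactly one game from each isomorphism class, and all proportions refer to it. Counting labeled games instead multiplies a proportion by at most $n!$, which is harmless for our bounds on exceptional games.

The \emph{profile} of a coalition $x$ is the vector $\kappa(x)$ with $\kappa_i(x)=|\{j\in x: j>i\}|$ for $0\le i\le n$. Profiles are precisely the integer vectors with
\begin{equation}
\label{eq_profile}
\kappa_n=0\quad\text{and}\quad \kappa_{i-1}-\kappa_i\in\{0,1\}\text{ for }1\le i\le n.
\end{equation}
We write $x\le y$ if $\kappa(x)\le\kappa(y)$ in every coordinate. Coordinatewise minima and maxima of profiles are profiles, so that we obtain a distributive lattice $M(n)$. Its rank function is $r(x)=\sum_i\kappa_i(x)=\sum_{j\in x}j$. We write $x\lessdot y$, and say that $y$ covers $x$ \emph{at position} $i$, if $\kappa(y)$ arises from $\kappa(x)$ by adding $1$ to coordinate $i$. For $i=0$ this means that player $1$ joins. For $1\le i<n$ it means that player $i+1$ replaces player $i$. Each coalition has at most $n$ upper and at most $n$ lower covers. The games in $\mathfrak{C}_n$ are exactly the non-constant monotone maps $M(n)\to\{0,1\}$.

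Let $\mathcal{N}_k$ be the set of coalitions of rank $k$ and put
$$
T=\frac{n(n+1)}2,\qquad W=\big|\mathcal{N}_{\lfloor T/2\rfloor}\big|=\big|\mathcal{N}_{\lceil T/2\rceil}\big|=(1+o(1))\sqrt{\frac6\pi}\cdot\frac{2^n}{n^{3/2}}.
$$
The asymptotic formula is well known. It is also a case of Lemma~\ref{lemma_local}, whose proof is independent of the rest. We call $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$ the \emph{middle ranks}. They differ if and only if $n\equiv1,2\pmod4$. We may let everything above a middle rank win, let everything below it lose, and decide this rank freely. Thus $|\mathfrak{C}_n|\ge 2^W$.

Throughout, $n$ is sufficiently large, and $c,C$ are positive absolute constants that may change from line to line. A quantity is \emph{negligible} if it is $O\big(2^n\exp(-cn^{1/5})\big)$. This property survives multiplication by a power of $n$.

\section{A flow on the lattice of coalitions}
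\label{sec_flow}

\noindent
We want to send nearly one unit of flow out of nearly every coalition and to spread it evenly over the upper covers. Flow should be created below the middle and absorbed above it.

Consider the pairs $\{2j-1,2j\}$ with $1\le j\le n/4$. Such a pair is \emph{low} for $x$ if $x$ contains only its smaller player, and \emph{high} if $x$ contains only its larger player.

\begin{definition}
A coalition is \emph{regular} if it has at least $n/20$ low and at least $n/20$ high pairs.
\end{definition}

For a random coalition both numbers are binomially distributed with mean $n/16+O(1)$. So only $O(2^ne^{-cn})$ coalitions are not regular.

Following Proctor \cite{Proctor}, put $a_0=T$ and $a_i=2T-i(i+1)$ for $1\le i<n$. Then $2n\le a_i\le 2T$ for all $i$, and $a_i\ge T$ for $i\le n/2$. For a cover $x\lessdot y$ at position $i$ we write $a(x,y)=a_i$. Take the coalitions as an orthonormal basis of a real vector space and define
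$$
Ux=\sum_{y\gtrdot x}\sqrt{a(x,y)}\,y .
$$
Proctor's commutation relation reads
\begin{equation}
\label{eq_commutator}
(U^*U-UU^*)x=(T-2r(x))\,x .
\end{equation}
To check it, note that two distinct coalitions have a common upper cover if and only if they have a common lower cover, and that the same two positions occur. So the off-diagonal entries vanish. If $\chi$ is the incidence vector of $x$, then the diagonal entry is $a_0(1-2\chi_1)+\sum_{i=1}^{n-1}a_i(\chi_i-\chi_{i+1})=T-2r(x)$.

For each coalition $x$ and each cover $x\lessdot y$ we define polynomials
$$
\Gamma_x(t)=\sum_{j\ge0}(-t)^j\frac{\|U^jx\|^2}{j!\,j!},\qquad
\Gamma_{xy}(t)=\sqrt{a(x,y)}\,\sum_{j\ge0}(-t)^j\frac{\langle U^{j+1}x,U^jy\rangle}{(j+1)!\,j!}.
$$

\begin{lemma}
\label{lemma_identities}
We have
$$
\sum_{y\gtrdot x}\Gamma_{xy}=-\Gamma_x'\qquad\text{and}\qquad \sum_{x\lessdot y}\Gamma_{xy}=-(1-t)\Gamma_y'-(T-2r(y))\Gamma_y .
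$$
\end{lemma}
\begin{proof}
The first sum equals $\sum_j(-t)^j\|U^{j+1}x\|^2/((j+1)!\,j!)=-\Gamma_x'$. For the second put $\eta=T-2r(y)$. Applying (\ref{eq_commutator}) $j+1$ times gives
$$
U^{j+1}U^*y=U^*U^{j+1}y-(j+1)(\eta-j)U^jy .
$$
Since $\sum_{x\lessdot y}\sqrt{a(x,y)}\,x=U^*y$, the second sum equals
$$
\sum_j(-t)^j\frac{\|U^{j+1}y\|^2}{(j+1)!\,j!}-\sum_j(-t)^j(\eta-j)\frac{\|U^jy\|^2}{j!\,j!}=-\Gamma_y'-\eta\Gamma_y+t\Gamma_y'.\qedhere
$$
\end{proof}

The defining sums alternate in sign. The next lemma shows that they are nevertheless positive up to $t_0:=1/(200T)$. Its proof uses Dobrushin's induction for polymer models \cite{Dobrushin}.

\begin{lemma}
\label{lemma_ratio}
For $0\le t\le t_0$ and every coalition $x$ we have $\Gamma_x(t)>0$, and
$$
\tfrac12\,a(x,y)\,\Gamma_x(t)\le\Gamma_{xy}(t)\le 2\,a(x,y)\,\Gamma_x(t)\qquad\text{for all }y\gtrdot x.
$$
\end{lemma}
\begin{proof}
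Fix $x$. Describe $z\ge x$ by its increment $\delta=\kappa(z)-\kappa(x)$, and write $z=x+\delta$, $|\delta|=\sum_i\delta_i$, and $a^\delta=\prod_ia_i^{\delta_i}$. Let $\nu(x,z)$ be the number of saturated chains from $x$ to $z$, divided by $|\delta|!$. A chain is determined by its sequence of positions, so $\nu(x,z)\le1$. We have $\langle U^{|\delta|}x,z\rangle=|\delta|!\,\nu(x,z)\sqrt{a^\delta}$. If $y$ covers $x$ at position $i$, then
$$
\Gamma_x=\sum_\delta(-t)^{|\delta|}a^\delta\nu(x,x+\delta)^2,\qquad
\Gamma_{xy}=\sum_{\delta:\,\delta_i\ge1}(-t)^{|\delta|-1}a^\delta\nu(x,x+\delta)\nu(y,x+\delta).
$$

Call an increment a \emph{piece} if its support is a non-empty interval. The conditions (\ref{eq_profile}) only link adjacent coordinates. Hence the increments are exactly the sums of pieces whose supports are pairwise disjoint and non-adjacent, and this decomposition is unique. The saturated chains are the shuffles of chains for the pieces, so that $\nu$ is multiplicative over the pieces. There are at most $j2^{j-1}$ pieces with $|\delta|=j$ whose support contains a given position. Let $I(\delta)$ be the support of such a piece together with its neighbors. Then $|I(\delta)|\le j+2$.

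For a set $\Lambda$ of positions let $Z(\Lambda)$ be the part of the sum for $\Gamma_x$ with $\delta$ supported in $\Lambda$. We have $Z(\emptyset)=1$. We claim that $Z(\Lambda)>0$ and
\begin{equation}
\label{eq_dobrushin}
\left|\frac{Z(\Lambda)}{Z(\Lambda\setminus\{i\})}-1\right|\le\frac1{20}\qquad\text{for all }i\in\Lambda .
\end{equation}
Splitting off the piece that contains $i$ gives
$$
Z(\Lambda)-Z(\Lambda\setminus\{i\})=\sum_\delta(-t)^{|\delta|}a^\delta\nu(x,x+\delta)^2\,Z(\Lambda\setminus I(\delta)),
$$
where $\delta$ runs over the pieces supported in $\Lambda$ with $\delta_i\ge1$. Each product $ta_l$ is at most $1/100$. By induction on $|\Lambda|$, the left-hand side of (\ref{eq_dobrushin}) is at most $\sum_{j\ge1}j2^{j-1}100^{-j}(20/19)^{j+1}<1/20$. This proves the claim, and in particular $\Gamma_x>0$.

Now split off the piece containing $i$ in the sum for $\Gamma_{xy}$ and divide by $a_i\Gamma_x$. By (\ref{eq_dobrushin}), the piece with $|\delta|=1$ contributes a number between $(20/21)^3$ and $(20/19)^3$. The others contribute at most $\sum_{j\ge2}j2^{j-1}100^{1-j}(20/19)^{j+2}<1/10$ in absolute value.
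\end{proof}

Given numbers $f(x,y)$ on the covers, we write $\out(x)=\sum_{y\gtrdot x}f(x,y)$ and $\inn(y)=\sum_{x\lessdot y}f(x,y)$.

\begin{proposition}
\label{prop_flow}
There are positive numbers $f(x,y)$, $\lambda(x)$, and $\gamma(x)$ with $\sum_x\lambda(x)=O(2^ne^{-cn})$ and $\gamma(x)\ge cn^{-3}$ such that the following holds.
\begin{enumerate}
\item[(1)] For all $x$ we have $\out(x)=1-\lambda(x)$ and
$$\big|\inn(x)-\out(x)-(2r(x)-T-1)\gamma(x)\big|\le\lambda(x).$$
\item[(2)] We have $f(x,y)\ge cn^{-2}$ for all covers, and $f(x,y)\ge c/n$ for covers at positions $i\le n/2$.
\item[(3)] If $y$ is regular, then $\inn(y)=1+O(1/n)$ and $f(x,y)\le C/n$ for all $x\lessdot y$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put
$$
f(x,y)=\int_0^{t_0}\Gamma_{xy}(t)\,dt,\qquad \gamma(x)=\int_0^{t_0}\Gamma_x(t)\,dt,\qquad \lambda(x)=\Gamma_x(t_0).
$$
Integrating Lemma~\ref{lemma_identities} gives $\out(x)=1-\lambda(x)$ and
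$$
\inn(x)=1-(1-t_0)\lambda(x)+(2r(x)-T-1)\gamma(x).
$$
This proves (1).

Let $D(x)=\sum_{y\gtrdot x}a(x,y)\le2nT$. The two lemmas give $\frac12D(x)\le-\Gamma_x'/\Gamma_x\le2D(x)$ on $[0,t_0]$. Since $\Gamma_x(0)=1$, we get
$$
e^{-2tD(x)}\le\Gamma_x(t)\le e^{-tD(x)/2}.
$$
Thus $\lambda(x)\le1$ and $\gamma(x)\ge cn^{-3}$ for all $x$. By Lemma~\ref{lemma_ratio}, $f(x,y)$ lies within a factor of $2$ of $a(x,y)\gamma(x)$. This proves (2).

If $x$ is regular or is covered by a regular coalition, then it has at least $n/20-2$ low pairs. So $D(x)\ge cn^3$, and therefore $\lambda(x)\le e^{-cn}$ and $\gamma(x)\le Cn^{-3}$. This gives (3) and the bound on $\sum_x\lambda(x)$.
\end{proof}

\section{An entropy bound for complete simple games}
\label{sec_entropy}

\noindent
For $v\in\mathfrak{C}_n$ let $\G=\G(v)$ be the set of coalitions that have a winning lower cover. It is an up-set of $M(n)$ and consists of winning coalitions. We compare it with $\G_0=\{y: r(y)>T/2\}$. For a set $\A$ of coalitions put
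$$
\beta_\A(x)=\sum_{y\gtrdot x,\ y\in\A}f(x,y)\in[0,1].
$$
We attach three numbers to $v$:
\begin{gather*}
\Phi(v)=\sum_{x\notin\G}\beta_\G(x),\qquad \Psi(v)=\sum_{x\notin\G}\beta_\G(x)\,\beta_{2^N\setminus\G}(x),\\
X(v)=\big|\{y\in\G\triangle\G_0: r(y)\ne(T+1)/2\}\big|.
\end{gather*}
Here $\Phi$ is the flow into $\G$, while $\Psi$ measures the roughness of $\G$ and $X$ its distance from $\G_0$.

\begin{lemma}
\label{lemma_cut}
We have $\Phi(v)\le W-cn^{-3}X(v)+O(2^ne^{-cn})$.
\end{lemma}
\begin{proof}
The flow into an up-set is the sum of $\inn(y)-\out(y)$ over its elements. The flow into $\G_0$ is the total outflow of rank $\lfloor T/2\rfloor$, which is at most $W$. The integer $2r(y)-T-1$ is non-negative on $\G_0$ and negative elsewhere, and it vanishes only for $r(y)=(T+1)/2$. So Proposition~\ref{prop_flow}(1) gives
$$
\Phi(v)\le W-\sum_{y\in\G\triangle\G_0}|2r(y)-T-1|\,\gamma(y)+\sum_y\lambda(y).\qedhere
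$$
\end{proof}

For the rest of this section $v$ is a random element of $\mathfrak{C}_n$ with an arbitrary distribution, and $L=\lceil n^{1/5}\rceil$. First we show that a negligible amount of information predicts $\G$, up to an error controlled by $\Psi$.

\begin{lemma}
\label{lemma_predictor}
There is a map $\pi:2^N\to2^N$, depending only on the distribution of $v$, that fixes all non-regular coalitions, has an image of negligible size, and satisfies
$$
\E\,|\G\triangle\widehat\G|\le CL\,\E\Psi,\qquad\text{where }\widehat\G=\{y:\pi(y)\in\G\}.
$$
\end{lemma}
\begin{proof}
Let $\rho(y,y')$ be the probability that exactly one of $y,y'$ lies in $\G$. It satisfies the triangle inequality. An \emph{exchange} turns one low pair of a coalition into a high pair and one high pair into a low pair. It preserves the rank and both numbers of pairs. So exchanges split the regular coalitions into classes. In each class every coalition admits the same number of exchanges, which is at least $n^2/400$.

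Two coalitions $y,y'$ that differ by an exchange have a common lower cover $x$, and $f(x,y)f(x,y')\ge cn^{-2}$ by Proposition~\ref{prop_flow}(2). If exactly one of them lies in $\G$, then this product is a term of $\Psi$. Let $\rho_1(y)$ be the average of $\rho(y,y')$ over all exchanges. We conclude $\sum_{y}\rho_1(y)\le C\,\E\Psi$, where $y$ runs over the regular coalitions.

Given a regular $y$, choose $L$ distinct low pairs and $L$ distinct high pairs uniformly at random and in random order. Exchanging them in turn gives a sequence $y=y_0,\dots,y_L$. Let $\rho_L(y)$ be the mean of $\rho(y,y_L)$. If $y$ is uniform in its class, then by symmetry each step $(y_{j-1},y_j)$ is a uniformly distributed exchange in this class. Hence $\sum_y\rho_L(y)\le L\sum_y\rho_1(y)\le CL\,\E\Psi$.

For fixed $y$ the endpoint $y_L$ is uniform on at least $\binom{\lceil n/20\rceil}{L}^2\ge2e^{2L}$ coalitions. By Markov's inequality, at least $e^{2L}$ coalitions $y'$ satisfy $\rho(y,y')\le2\rho_L(y)$. Mark each coalition independently with probability $e^{-L}$. If one of these $y'$ is marked, let $\pi(y)$ be such a $y'$. In all other cases put $\pi(y)=y$. The expected size of the image is at most $2^n\big(e^{-L}+\exp(-e^L)+O(e^{-cn})\big)$. So some marking has the required properties.
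\end{proof}

Let $H$ denote the Shannon entropy in bits and $h$ the binary entropy function.

\begin{proposition}
\label{prop_entropy}
There is an absolute constant $c_1>0$ such that the deficit $\Delta(v)=c_1n^{-3}X(v)+\frac14\Psi(v)$ satisfies
$$
H(v)\le W-\E\Delta(v)+O\big(2^n\exp(-cn^{1/5})\big)
$$
for every distribution on $\mathfrak{C}_n$.
\end{proposition}
\begin{proof}
We use the inequality
\begin{equation}
\label{eq_h}
h(\theta)\le\beta^2+L\theta(1-\beta)+2^{1-L/4}\qquad\text{for all }\theta,\beta\in[0,1].
\end{equation}
For $\beta\le3/4$ it follows from $h(\theta)\le\theta L/4+\log_2(1+2^{-L/4})$. For $\theta\ge2/L$ the right-hand side is at least $\beta^2+2(1-\beta)\ge1$. In the remaining case $h(\theta)\le1/2<\beta^2$.

Put $p=n^{-1/2}$. Let $\R$ contain each coalition independently with probability $p$, independently of $v$. Let $\B\subseteq\G$ be the set of coalitions that have a winning lower cover in $\R$.

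For fixed $\R$ we reveal $v$ as follows. First we reveal which elements of the image of $\pi$ lie in $\G$. This has negligible entropy and determines $\widehat\G$. Then we reveal the values $v(x)$ rank by rank from below. Within each rank the coalitions in $\R$ come first.

When we reach $x$, we know whether $x\in\G$. If so, then $v(x)=1$ and no entropy is spent. Otherwise we apply (\ref{eq_h}), where $\theta$ is the conditional probability of $v(x)=1$. We take $\beta=\beta_{\widehat\G}(x)$ if $x\in\R$ and $\beta=\beta_\B(x)$ if $x\notin\R$. In both cases $\beta$ is known at that moment. If $v(x)=1$, then all upper covers of $x$ lie in $\G$, so that $1-\beta_\A(x)=\lambda(x)+\beta_{\G\setminus\A}(x)$ for every $\A$. We apply the chain rule and average over $\R$. Up to a negligible term this gives $H(v)\le\E\Sigma_1+\E\Sigma_2$, where
\begin{align*}
\Sigma_1&=\sum_{x\in\R\setminus\G}\Big(\beta_{\widehat\G}(x)^2+Lv(x)\beta_{\G\setminus\widehat\G}(x)\Big),\\
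\Sigma_2&=\sum_{x\notin\R\cup\G}\Big(\beta_\B(x)^2+Lv(x)\beta_{\G\setminus\B}(x)\Big).
\end{align*}

A summand of $\Sigma_1$ is at most $\beta_\G(x)+L\beta_{\G\triangle\widehat\G}(x)$. All coalitions in $\G\triangle\widehat\G$ are regular and so have inflow at most $2$. Lemma~\ref{lemma_predictor} yields
\begin{equation}
\label{eq_sigma1}
\E\Sigma_1\le p\,\E\Phi+CpL^2\,\E\Psi .
\end{equation}

For $\Sigma_2$ we use $\beta_\B\le\beta_\G\le1$, which gives
$$
\beta_\B^2\le\tfrac12\beta_\G^2+\tfrac12\beta_\B=\beta_\G-\tfrac12\beta_\G(1-\beta_\G)-\tfrac12\beta_{\G\setminus\B}.
$$
Since $1-\beta_\G\ge\beta_{2^N\setminus\G}$, we obtain
\begin{equation}
\label{eq_sigma2}
\E\Sigma_2\le(1-p)\,\E\Big(\Phi-\frac12\Psi\Big)+\E\sum_{y\in\G\setminus\B}\ \sum_{\substack{x\lessdot y\\ x\notin\R\cup\G}}f(x,y)\Big(Lv(x)-\frac12\Big).
\end{equation}

We claim that the last term is bounded above by a negligible quantity. Fix $v$ and $y\in\G$, and let $w$ be the flow into $y$ from winning coalitions. The event $y\notin\B$ depends only on which winning coalitions lie in $\R$, and no losing coalition lies in $\G$. So the mean contribution of $y$ is at most
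$$
\Pr(y\notin\B)\cdot\Big(Lw-\frac{1-p}2\big(\inn(y)-w\big)\Big).
$$
The second factor is always at most $Ln$, so that we can ignore non-regular $y$. Let $y$ be regular. If $w\le1/(4L)$, then the second factor is negative by Proposition~\ref{prop_flow}(3). Otherwise the same statement shows that $y$ has at least $cn/L$ winning lower covers. Then $\Pr(y\notin\B)\le\exp(-cpn/L)\le\exp(-cn^{3/10})$. This proves the claim.

Finally, $pL^2$ tends to $0$. Adding (\ref{eq_sigma1}) and (\ref{eq_sigma2}) gives $H(v)\le\E\Phi-\frac14\E\Psi$ up to a negligible term, and Lemma~\ref{lemma_cut} completes the proof.
\end{proof}

The uniform distribution and the bound $|\mathfrak{C}_n|\ge2^W$ give:

\begin{corollary}
We have $\log_2|\mathfrak{C}_n|=W\cdot\big(1+O(\exp(-cn^{1/5}))\big)$.
\end{corollary}

\section{The structure of almost all complete simple games}
\label{sec_structure}

\noindent
If $T$ is odd, then $X(v)$ says nothing about rank $(T+1)/2$. A game might use the lower middle rank in one part of the lattice and the upper one in another part. The next lemma shows that this forces $\Psi$ to be large.

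Let $k=\lceil T/2\rceil$. For $\A\subseteq\mathcal{N}_k$ let $\partial\A$ be the set of members of $\A$ that share a lower cover with a member of $\mathcal{N}_k\setminus\A$.

\begin{lemma}
\label{lemma_expansion}
If $|\partial\A|\le n^52^n\exp(-n^{1/6})$, then $\A$ or $\mathcal{N}_k\setminus\A$ has at most $2^n\exp(-cn^{1/7})$ elements.
\end{lemma}
\begin{proof}
By the distance of two coalitions we mean $|x\triangle y|$. We begin with two observations.

(i) \emph{If $x\le y$ have distance at most $d$, then some saturated chain from $x$ to $y$ stays within distance $2d+2$ of $x$.}

List the members of $x$ and of $y$ in decreasing order and pad the lists with zeros. Then $x_j\le y_j$ for all $j$. Raise the first entry in unit steps from $x_1$ to $y_1$, then the second entry, and so on. While the $j$th entry is being raised, the current coalition agrees with $y$ above $y_j$, agrees with $x$ below $x_j$, and has at most one member in $[x_j,y_j]$. The coalition $x$ has at most $j$ members that are at least $x_j$, and at least $j-1-d$ members above $y_j$. So it has at most $d+1$ members in $[x_j,y_j]$, and (i) follows.

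(ii) \emph{If $y\in\A$ and $y'\in\mathcal{N}_k\setminus\A$ have distance at most $d$, then some element of $\partial\A$ has distance at most $5d+4$ from $y$.}

The meet $x=y\wedge y'$ agrees with $y$ and $y'$ wherever these agree, so it has distance at most $d$ from both. Take chains $x=z_0\lessdot\dots\lessdot z_l=y$ and $x=z_0'\lessdot\dots\lessdot z_l'=y'$ as in (i). The vectors $\kappa(y)-\kappa(x)$ and $\kappa(y')-\kappa(x)$ have disjoint supports. Thus the join $z_a\vee z_b'$ has the profile $\kappa(z_a)+\kappa(z_b')-\kappa(x)$. It has rank $r(x)+a+b$ and distance at most $4d+4$ from $x$. The coalitions $z_{l-b}\vee z_b'$ with $0\le b\le l$ lead from $y$ to $y'$ within $\mathcal{N}_k$, and consecutive ones share the lower cover $z_{l-b-1}\vee z_b'$. One of them lies in $\partial\A$, which proves (ii).

Now let $\xi=(\xi_1,\dots,\xi_n)$ be uniform in $[0,1]^n$. Let the players arrive in increasing order of $\xi_i$, and let $Y(\xi)$ be the first coalition of rank at least $k$ that forms. Apply (i) to the last arrival. We obtain a coalition $\widetilde Y(\xi)\in\mathcal{N}_k$ at distance at most $5$ from $Y(\xi)$, which equals $Y(\xi)$ if $r(Y(\xi))=k$. For every $S$ we have $\Pr(Y=S)\le\binom n{|S|}^{-1}$, with equality if $r(S)=k$. In particular $\Pr(\widetilde Y=S)\ge2^{-n}$ for all $S\in\mathcal{N}_k$.

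Put $K=\lceil n^{1/7}\rceil$. Call $\xi$ \emph{good} if $\big||Y(\xi)|-n/2\big|\le\sqrt{Kn}$ and any $K$ consecutive arrivals have a sum larger than $3n$. The first condition fails with probability $O(e^{-cK})$. This follows from Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, applied to the sum of the first $\lfloor n/2\pm\sqrt{Kn}\rfloor$ arrivals. The second condition fails with probability at most $n\binom{3n}K(n-K)^{-K}\le e^{-K}$.

Take an independent copy $\xi'$, and let $\xi^i$ arise from $\xi$ by using the first $i$ coordinates of $\xi'$. Each $\xi^i$ is uniform, and
\begin{equation}
\label{eq_hybrid}
4^{-n}\,|\A|\,|\mathcal{N}_k\setminus\A|\le\sum_{i=1}^n\Pr\big(\widetilde Y(\xi^{i-1})\in\A,\ \widetilde Y(\xi^i)\notin\A\big).
\end{equation}
After deleting player $i$, the coalitions $Y(\xi^{i-1})$ and $Y(\xi^i)$ are initial segments of the same order on $N\setminus\{i\}$, with ranks in $[k-n,k+n)$. Their difference, possibly together with $i$, is a block of consecutive arrivals for $\xi^{i-1}$ with sum less than $3n$. So if $\xi^{i-1}$ is good, then $Y(\xi^{i-1})$ and $Y(\xi^i)$ have distance at most $K$. If the $i$th event in (\ref{eq_hybrid}) also occurs, then (ii) puts $Y(\xi^{i-1})$ within distance $6K$ of $\partial\A$.

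For $|s-n/2|\le\sqrt{Kn}$ we have $\binom ns\ge2^ne^{-CK}/(n+1)$. Hence each summand in (\ref{eq_hybrid}) is at most
$$
O(e^{-cK})+|\partial\A|\,(n+1)^{6K+1}e^{CK}2^{-n}=O(e^{-cK}),
$$
because $K\log n=o(n^{1/6})$. One of $\A$ and $\mathcal{N}_k\setminus\A$ has at least $W/2$ elements, so the lemma follows.
\end{proof}

\begin{definition}
For an integer $m$ let $v_m(S)$ be $0$, $\frac12$, or $1$ according to whether $r(S)<m$, $r(S)=m$, or $r(S)>m$. A coalition $S$ is an \emph{$m$-defect} of $v\in\mathfrak{C}_n$ if $r(S)<m$ and $S$ wins, or if $r(S)>m$ and $S$ has no winning lower cover.
\end{definition}

If $r(S)\ne m$ and $S$ is not an $m$-defect, then $v(S)=v_m(S)$.

\begin{theorem}
\label{thm_structure}
Let $n$ be sufficiently large, let $\varepsilon=\exp(-n^{1/8})$, and fix a family $\mathcal{F}$ of at most $2^n$ functions $2^N\to[-1,1]$. For all but at most $2^W\exp(-2^{n/2})$ games $v\in\mathfrak{C}_n$ there is a middle rank $m$ such that
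\begin{enumerate}
\item[(1)] $v$ has at most $\varepsilon2^n$ $m$-defects, and
\item[(2)] $\big|\sum_Sg(S)\big(v(S)-v_m(S)\big)\big|\le\varepsilon2^n$ for all $g\in\mathcal{F}$.
\end{enumerate}
In particular, the exceptional games form a proportion of at most $\exp(-2^{n/2})$.
\end{theorem}
\begin{proof}
Consider the games with $\Delta(v)>2^n\exp(-n^{1/6})$. If there are any, apply Proposition~\ref{prop_entropy} to the uniform distribution on them. It shows that the binary logarithm of their number is at most $W-2^{n-1}\exp(-n^{1/6})$.

Now let $\Delta(v)\le2^n\exp(-n^{1/6})$. We claim that for some middle rank $m$
\begin{equation}
\label{eq_close}
\big|\G\triangle\{y:r(y)>m\}\big|\le2^n\exp(-cn^{1/7}).
\end{equation}
If $T$ is even, then this follows from the bound on $X(v)$. If $T$ is odd, then that bound takes care of all ranks except $k=(T+1)/2$. Put $\A=\G\cap\mathcal{N}_k$. By Proposition~\ref{prop_flow}(2) we have $\Psi(v)\ge cn^{-4}|\partial\A|$, so that Lemma~\ref{lemma_expansion} applies. If $\A$ is small we take $m=k$. If $\mathcal{N}_k\setminus\A$ is small we take $m=k-1$. This proves (\ref{eq_close}).

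An $m$-defect of rank above $m$ lies in the set in (\ref{eq_close}). An $m$-defect of rank below $m$ has an upper cover in this set. So there are at most $\varepsilon_12^n$ $m$-defects, where $\varepsilon_1=\exp(-cn^{1/7})\le\varepsilon/2$. This gives (1).

Suppose that (2) fails for this $m$ and some $g\in\mathcal{F}$. Then
$$
\Big|\sum_{S\in\mathcal{N}_m}g(S)\big(v(S)-\tfrac12\big)\Big|>\varepsilon2^{n-1}.
$$
By Hoeffding's inequality this leaves at most $2^{W+1}\exp(-\varepsilon^22^{n-1})$ choices for $v$ on $\mathcal{N}_m$. There are at most $2^{h(\varepsilon_1)2^n}$ choices for $v$ outside $\mathcal{N}_m$, and at most $2^{n+1}$ choices for $m$ and $g$. Since $h(\varepsilon_1)=o(\varepsilon^2)$, there are at most $2^W\exp(-\varepsilon^22^{n-2})$ such games. Both kinds of exceptions together number less than $2^W\exp(-2^{n/2})$.
\end{proof}

Note that $\varepsilon2^n$ is smaller than $Wn^{-A}$ for every fixed $A$. So the errors in Theorem~\ref{thm_structure} are small even compared with a single rank.

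\section{Dominance and its cost in almost all complete simple games}
\label{sec_indices}

\noindent
It remains to evaluate the indices. We need a local limit theorem that also covers differences. For $J\subseteq N$, an integer $s$, and a fixed $d\in\{1,2\}$ put
$$
b_J(s)=\sum_{R\subseteq J,\ r(R)=s}1,\qquad b_J^*(s)=\sum_{R\subseteq J,\ r(R)=s}\frac1{|R|+d},\qquad B_J=\sqrt{\frac6\pi}\cdot\frac{2^{|J|}}{n^{3/2}}.
$$

\begin{lemma}
\label{lemma_local}
Let $|N\setminus J|\le11\log_2n$. Let $s<s'$ be integers such that $u=s-r(J)/2$ and $u'=s'-r(J)/2$ have absolute value at most $(\log n)^3$. Uniformly in $J$, $s$, and $s'$ we have
\begin{enumerate}
\item[(1)] $b_J(s)=(1+o(1))B_J$,
\item[(2)] $b_J(s)-b_J(s')=6B_Jn^{-3}\big((1+o(1))(u'^2-u^2)+o(1)\big)$,
\item[(3)] $b_J^*(s)-b_J^*(s')=(6+o(1))B_Jn^{-3}(s'-s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma^2=n^3/12$, so that $B_J=2^{|J|}/(\sqrt{2\pi}\sigma)$, and let
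$$
\phi(\theta,z)=\prod_{j\in J}\cos\frac{j\theta+z}2 .
$$
Let $\mu_l(s)$ be the sum of $(|R|-|J|/2)^l$ over all $R\subseteq J$ with $r(R)=s$. Fourier inversion gives
\begin{equation}
\label{eq_fourier}
\mu_l(s)=\frac{2^{|J|}}{2\pi}\int_{-\pi}^{\pi}(-\mathrm{i}\partial_z)^l\phi(\theta,0)\,e^{-\mathrm{i}\theta u}\,d\theta .
\end{equation}

For $|\theta|\le\pi$ we have $\sum_{j\in N}\sin^2(j\theta/2)\ge c\min(n^3\theta^2,n)$. For $|\theta|\le2\pi/n$ use the terms with $j\le n/2$, and otherwise use $|\sum_j\cos j\theta|\le\pi/|\theta|\le n/2$. Each term is at most $\min(n^2\theta^2,1)$, so the same kind of bound holds for $J$. From $|\cos(a+\mathrm{i}b)|^2=1-\sin^2a+\sinh^2b$ we get $|\phi(\theta,z)|\le C\exp(-c\min(n^3\theta^2,n))$ for complex $|z|\le n^{-1/2}$. By Cauchy's estimate,
\begin{equation}
\label{eq_cauchy}
|\partial_z^l\phi(\theta,0)|\le C\,l!\,n^{l/2}\exp\big(-c\min(n^3\theta^2,n)\big).
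\end{equation}
Moreover, Taylor expansion gives, locally uniformly for real $\xi$ and complex $\zeta$,
$$
\phi(\xi/\sigma,\zeta/\sqrt n)\longrightarrow\exp\Big(-\frac{\xi^2}2-\frac{\sqrt3}4\xi\zeta-\frac{\zeta^2}8\Big).
$$
By (\ref{eq_cauchy}) the range $|\theta|>1/n$ contributes an exponentially small amount to the integral in (\ref{eq_fourier}). On the remaining range we substitute $\theta=\xi/\sigma$ and use dominated convergence.

For $l=0$ this gives (1). The function $\phi(\theta,0)$ is even, and
$$
\cos\theta u-\cos\theta u'=\tfrac12\theta^2(u'^2-u^2)+O\big(\theta^4(\log n)^{12}\big).
$$
Together with $1/(2\sigma^2)=6n^{-3}$ this gives (2).

The difference $e^{-\mathrm{i}\theta u}-e^{-\mathrm{i}\theta u'}$ is at most $|\theta|(s'-s)$ in absolute value. For bounded $\xi$ it equals $(1+o(1))\,\mathrm{i}\theta(s'-s)$. Hence
\begin{align*}
\mu_1(s)-\mu_1(s')&=-(1+o(1))\frac{\sqrt{3n}}{4\sigma}B_J(s'-s)=-\frac{3+o(1)}{2n}B_J(s'-s),\\
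\mu_l(s)-\mu_l(s')&=O\big(n^{(l-3)/2}B_J(s'-s)\big)\qquad\text{for }2\le l\le11 .
\end{align*}
Put $\ell=|J|/2+d=(\frac12+o(1))n$. Then
$$
\frac1{|R|+d}=\sum_{l=0}^{11}\frac{(-1)^l(|R|-|J|/2)^l}{\ell^{\,l+1}}+\frac{(|R|-|J|/2)^{12}}{\ell^{12}(|R|+d)} .
$$
The last term, summed over all $R\subseteq J$, is $O(2^{|J|}n^{-6})=o(B_Jn^{-3})$. In $b_J^*(s)-b_J^*(s')$ the term $l=1$ gives the right-hand side of (3). The terms $l\ge2$ are of smaller order, and by (2) so is the term $l=0$.
\end{proof}

Let $w_q$ be the weighted game $[q;1,2,\dots,n]$, in which $S$ wins if and only if $r(S)\ge q$. Then $v_m=\frac12(w_m+w_{m+1})$.

\begin{lemma}
\label{lemma_weighted}
Let $q$ be an integer such that $\tau_q=q-(T+1)/2$ satisfies $|\tau_q|\le4$. In the game $w_q$ the following holds uniformly in $1\le i<n$. If $i\le\log_2n$, then $\PGI_{i+1}-\PGI_i$ and $\DP_{i+1}-\DP_i$ are at least $cWn^{-2}$. If $i>\log_2n$, then
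$$
\PGI_{i+1}-\PGI_i\ge(6\tau_q+15+o(1))\frac W{n^3},\qquad \DP_{i+1}-\DP_i\ge(3+o(1))\frac W{n^3}.
$$
For $i\ge5\log_2n$ both estimates hold with equality.
\end{lemma}
\begin{proof}
Coalitions containing both $i$ and $i+1$ cancel. Let $S$ contain exactly one player $l\in\{i,i+1\}$. It is minimal winning if and only if $q\le r(S)<q+\min S$.

If $\min S=l$, then $S=R\cup\{l\}$ with $R\subseteq J_0:=\{i+2,\dots,n\}$, and the condition is $q-l\le r(R)\le q-1$. If $\min S=j<i$, then $S=R\cup\{j,l\}$ with $R\subseteq J_j:=\{j+1,\dots,n\}\setminus\{i,i+1\}$, and the condition is $q-l-j\le r(R)\le q-l-1$. Subtracting the counts for the two values of $l$ gives
\begin{equation}
\label{eq_difference}
\PGI_{i+1}-\PGI_i=b_{J_0}(q-i-1)+\sum_{j=1}^{i-1}\big(b_{J_j}(q-i-1-j)-b_{J_j}(q-i-1)\big).
\end{equation}
The same formula holds for $\DP$ with $b^*$ in place of $b$, where $d=1$ in the first term and $d=2$ in the sum.

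The summands with $j>10\log_2n$ total $O(2^nn^{-10})=o(Wn^{-3})$. To the others Lemma~\ref{lemma_local} applies, with
$$
B_{J_j}=(1+o(1))2^{-j-2}W,\qquad u'=\tau_q+\frac{j(j+1)}4,\qquad u=u'-j .
$$
Thus $s'-s=j$ and $u'^2-u^2=2\tau_qj+(j^3-j^2)/2$. In particular, for both indices the sum in (\ref{eq_difference}) is $O(Wn^{-3})$.

If $i\le\log_2n$, then $b_{J_0}(q-i-1)\ge cW/n$ by Lemma~\ref{lemma_local}(1). As $b^*_{J_0}\ge b_{J_0}/n$, the first assertion follows.

Let $i>\log_2n$. The series $\sum_j j2^{-j}$, $\sum_j j^22^{-j}$, and $\sum_j j^32^{-j}$ have the values $2$, $6$, and $26$. So the sum in (\ref{eq_difference}) is $\frac32Wn^{-3}(4\tau_q+10+o(1))$ for $\PGI$ and $\frac32Wn^{-3}(2+o(1))$ for $\DP$. The first term of (\ref{eq_difference}) is non-negative. For $i\ge5\log_2n$ it is at most $2^nn^{-5}=o(Wn^{-3})$.
\end{proof}

\begin{theorem}
\label{thm_indices}
Let $n$ be sufficiently large. In all but at most $2^W\exp(-2^{n/2})$ games of $\mathfrak{C}_n$, and thus in all but a proportion $\exp(-2^{n/2})$, no two players are equivalent and
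$$
\PGI_1<\dots<\PGI_n,\qquad \DP_1<\dots<\DP_n,\qquad \SDP_1<\dots<\SDP_n .
$$
If $n\equiv1,2\pmod4$, then each of the two rankings
$$
\Shift_1<\dots<\Shift_n\qquad\text{and}\qquad\Shift_1>\dots>\Shift_n
$$
occurs in a proportion $\frac12+O(\exp(-2^{n/2}))$ of the games.
\end{theorem}
\begin{proof}
Let $\omega(S)$ stand for $1$ or for $1/|S|$. For $j\in S$ we have $S\setminus\{j\}\le S\setminus\{\min S\}$. Hence, on $\mathfrak{C}_n$, the indices $\PGI_i$ and $\DP_i$ are given by
\begin{equation}
\label{eq_linear}
\sum_{S\ni i}\omega(S)\big(v(S)-v(S\setminus\{\min S\})\big).
\end{equation}
This is a linear form in $v$ with coefficients in $[-n,n]$. The same is true for $\BZ_i$. Let $\mathcal{F}$ consist of the coefficient functions of these forms divided by $n$, the indicator functions of the middle ranks, and the functions that equal $\omega(S)$ on $\{S\in\mathcal{N}_{m'}: i\in S\}$ and vanish elsewhere, for $i\in N$ and middle ranks $m'$. Let $v$ and $m$ be as in Theorem~\ref{thm_structure}, and put $\tau=m-T/2\in\{-\frac12,0,\frac12\}$. Then each of the linear forms has the same value at $v$ as at $v_m$, up to $n\varepsilon2^n=o(Wn^{-3})$.

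We have $\tau_m,\tau_{m+1}\in[-1,1]$. By Lemma~\ref{lemma_weighted}, the differences $\PGI_{i+1}-\PGI_i$ and $\DP_{i+1}-\DP_i$ are at least $cWn^{-3}$ in both $w_m$ and $w_{m+1}$. So they are positive in $v$.

Now fix $i$ and let $J=N\setminus\{i,i+1\}$. We use Lemma~\ref{lemma_local} with $s=m-i-1$ and $s'=m-i$. Here $u=\tau-\frac12$, $u'=\tau+\frac12$, and $B_J=(1+o(1))W/4$. In every simple game
$$
\BZ_{i+1}-\BZ_i=2\sum_{R\subseteq J}\big(v(R\cup\{i+1\})-v(R\cup\{i\})\big).
$$
At $v_m$ the right-hand side is $b_J(s)+b_J(s')$. Therefore
\begin{equation}
\label{eq_banzhaf}
\BZ_{i+1}(v)-\BZ_i(v)=\big(\tfrac12+o(1)\big)W .
\end{equation}
In particular no two players are equivalent.

It follows that the shift-minimal winning coalitions are the winning coalitions without a winning lower cover. Those of rank different from $m$ are $m$-defects. A winning coalition of rank $m$ that is not shift-minimal covers an $m$-defect. So, up to $(n+1)\varepsilon2^n$ exceptions, the shift-minimal winning coalitions are the winning coalitions of rank $m$. By Theorem~\ref{thm_structure}(2) and Lemma~\ref{lemma_local},
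\begin{align}
\SDP_{i+1}(v)-\SDP_i(v)&=\tfrac12\big(b_J^*(s)-b_J^*(s')\big)+o(Wn^{-3})=\big(\tfrac34+o(1)\big)Wn^{-3},\notag\\
\Shift_{i+1}(v)-\Shift_i(v)&=\tfrac12\big(b_J(s)-b_J(s')\big)+o(Wn^{-3})=\big(\tfrac32\tau+o(1)\big)Wn^{-3}.\label{eq_shift}
\end{align}
The first line proves the assertion on $\SDP$.

Let $n\equiv1,2\pmod4$. Then $\tau=\pm\frac12$, and by (\ref{eq_shift}) the sign of $\tau$ decides which ranking the Shift index gives. The proportions of winning coalitions in the two middle ranks are $(0,\frac12)+o(1)$ if $\tau=\frac12$, and $(\frac12,1)+o(1)$ if $\tau=-\frac12$. Passing to the dual game $S\mapsto1-v(N\setminus S)$ is an involution of $\mathfrak{C}_n$ that interchanges these two patterns. So among the games for which neither the game nor its dual is exceptional, both signs occur equally often.
\end{proof}

\begin{corollary}
In all but a proportion $\exp(-2^{n/2})$ of the games $v\in\mathfrak{C}_n$, for large $n$,
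$$
\cost_{\BZ,\PGI}(v)=\cost_{\J,\DP}(v)=\cost_{\J,\SDP}(v)=0,\qquad \cost_{\BZ,\Shift}(v)\le\frac{3+o(1)}{2n^3}.
$$
If $n\equiv1,2\pmod4$, then the last cost is $0$ in asymptotically half of the games and $(3+o(1))/(2n^3)$ in asymptotically the other half.
\end{corollary}
\begin{proof}
The first three costs vanish by Theorem~\ref{thm_indices}. For the last one compare (\ref{eq_banzhaf}) with (\ref{eq_shift}).
\end{proof}

\begin{corollary}
Let $n\equiv1,2\pmod4$ be large. The rankings of $\PGI$, $\DP$, and $\SDP$ in Theorem~\ref{thm_indices} hold in all but a proportion $\exp(-2^{n/2})$ of the proper games in $\mathfrak{C}_n$, and likewise of the strong games. With the same exceptions, $\Shift_1<\dots<\Shift_n$ in the proper games and $\Shift_1>\dots>\Shift_n$ in the strong games.
\end{corollary}
\begin{proof}
Deciding the upper middle rank freely gives $2^W$ proper games, and deciding the lower one freely gives $2^W$ strong games. So the exceptional games form the stated proportion in both classes. By the proportions of winning coalitions found above, a non-exceptional game with $\tau=-\frac12$ is not proper, and one with $\tau=\frac12$ is not strong.
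\end{proof}

The following example shows why Theorem~\ref{thm_structure} has to locate $m$ so precisely.

\begin{example}
Let $m=\lfloor T/2\rfloor-3$. Let all coalitions of larger rank win, let all coalitions of smaller rank lose, and decide $\mathcal{N}_m$ by coin tosses. By Lemma~\ref{lemma_local}(2) this produces $2^{W(1-O(n^{-3}))}$ games. By Hoeffding's inequality, in almost all of them the forms (\ref{eq_linear}) are within $o(Wn^{-3})$ of their values at $v_m$. The mean of $\tau_m$ and $\tau_{m+1}$ is at most $-3$. So Lemma~\ref{lemma_weighted} gives $\PGI_{i+1}<\PGI_i$ for all $i\ge5\log_2n$.
\end{example}

\section{Conclusion}
\label{sec_conclusion}

\noindent
In the worst case the cost of local monotonicity for the Public Good and the Deegan-Packel index tends to $1$ \cite{FK}. We have shown that for almost all complete simple games it is $0$, and the same holds for the Shift Deegan-Packel index. Among large complete simple games, a violation of dominance by one of these three indices therefore marks an exceptional rule. For the Shift index this is false, at least for $n\equiv1,2\pmod4$. There the direction of its ranking almost always shows whether the freely decided rank lies just above or just below half of the total weight.

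Our results are asymptotic, and the proofs give no useful information for committees of realistic size. They also say nothing about the proportion of violations among weighted games, which are few enough to fit into the exceptional set. For $n\equiv0,3\pmod4$ the main term in (\ref{eq_shift}) vanishes, and we do not know the typical ranking of the Shift index. For these $n$ the proper and the strong games are not covered either. The typical constant-sum complete game remains to be determined for all $n$.

\end{document}
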